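# Sharpness along the Entire GD Trajectory: Global Self-Stabilization in Nonlinear Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained by full-batch gradient descent (GD) with step size $\eta$ are observed to sharpen until the curvature reaches $2/\eta$, and then to keep training without diverging. Existing proofs of this Edge of Stability (EOS) behavior treat small or linear models, are local, or assume properties of the trajectory. We give a global analysis for wide two-layer networks with smooth two-homogeneous units, such as smoothed ReLUs, under the square loss. The dataset is arbitrary and all weights are trained. The only change to GD is an i.i.d. perturbation that vanishes as the width grows.

We prove that the sharpness is at most $(2+\eta^{1/4})/\eta$ at *every* one of $\exp(\eta^{-\Omega(1)})$ steps. It keeps returning to $(2-\eta^{1/4})/\eta$ unless GD finds a nearly global minimizer. The time-averaged loss, spikes included, competes with that of every network of moderate weight norm. No constant depends on the size or conditioning of the dataset. As a consequence, GD is universally consistent without early stopping or explicit regularization.

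## 1 Introduction

Neural networks are routinely trained with step sizes that classical optimization theory does not allow. That theory guarantees descent when the largest Hessian eigenvalue, the sharpness, is below $2/\eta$. Cohen et al. [2] found that the sharpness instead climbs to this threshold, which they called progressive sharpening, and then fluctuates around it. The loss spikes repeatedly, yet training succeeds.

Li, Wang and Li [1] traced this behavior to the size of the weights. They observed that the output-layer norm tracks the sharpness. Its increments are governed by the inner product of the residual and the prediction, so a loss spike lowers the norm and restores stability. Their general argument assumes that the sharpness stays bounded, that only one eigenvalue is large, and that its eigenvector moves slowly. Their rigorous EOS theorem concerns two-layer linear networks and still assumes a bound on the sharpness. They asked whether such assumptions can be removed, and whether deeper nonlinear networks can be treated.

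This paper treats nonlinear two-layer networks with no assumption on the trajectory or on any spectrum. The main difficulty is global: each spike moves the weights, and small errors could accumulate over exponentially many spikes until GD diverges. We exclude this by proving stability and global optimization together.

### 1.1 Our Contributions

(Section 3) We split an iterate into a center and an oscillation, and find an energy in which their leading interaction cancels. The cancellation holds for any number of unstable eigenvalues.

(Section 4, Theorem 1) On every dataset, we prove the bound $(2+o(1))/\eta$ at every step, without clipping, weight decay or frozen weights. We also prove progressive sharpening to the same threshold and a global guarantee for the non-monotonic loss.

(Section 4, Theorem 2) We deduce that the step size alone regularizes the network enough for universal consistency.

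### 1.2 Related work

**Edge of Stability regime.** Damian et al. [3] prove self-stabilization assuming progressive sharpening, an eigengap and further conditions along a reference trajectory. The central flow [4] models several unstable eigenvalues heuristically. Berthier [5] derives it formally, assuming that the limiting sharpness is at most $2/\eta$. Triggiano [6] proves averaging for GD on a structured class of losses with a fixed unstable direction. Other results apply near a manifold of minima [7, 8], to models with few parameters [9, 10], or to the logistic loss [11]. The closest whole-trajectory bound we know is $4.71/\eta$, proved by Liu et al. [10] for a three-parameter linear network with a clipped coordinate.

**Stability and generalization.** Qiao et al. [12] show that univariate ReLU networks below the edge of stability cannot overfit. They assume that GD is in this regime. For our networks we prove it.

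**Proof techniques.** The norm identity below is a two-homogeneous version of the one in [1]; see also [13]. Center and oscillation variables appear in [14, 15], and our energy is related to the potential in [3]. Lemma A.2 adapts the coupling argument of Jin et al. [16]. Lemma A.3 adapts the growth argument for small neurons of Chizat and Bach [17] and Wei et al. [18]. Comparison with a nearby reference point is standard in weakly convex optimization [19].

## 2 Preliminaries

**Notations:** The data are $(x_i,y_i)_{i\le n}$ with $|y_i|\le1$, and $Y$ is the label vector. On $\mathbb R^n$ we use $\langle g,g'\rangle=\frac1n\sum_i g_ig_i'$, with its norm and transposes. Functions are identified with their values on the data. Parameter spaces carry the Euclidean norm.

**Model:** The network and its loss are
$$f_\Theta(x)=\sum_{j=1}^m\psi(\Theta_j,x),\quad \Theta_j\in\mathbb R^k,\qquad \mathcal L(\Theta)=\tfrac12\|F(\Theta)-Y\|^2,$$
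where $F(\Theta)$ is the prediction vector. For a network $g=\sum_j\psi(\vartheta_j,\cdot)$ of any finite width, write $\|g\|_1=\sum_j\|\vartheta_j\|^2$ and $\mathcal L(g)=\frac12\|g-Y\|^2$.

**Assumption 2.1.** The unit $\psi$ has the following properties.

1. $\psi(s\vartheta,x)=s^2\psi(\vartheta,x)$ for $s\ge0$. It is $C^\infty$ in $\vartheta\ne0$, and its derivatives of each order $0,1,2,\dots$ are bounded on the unit sphere uniformly in $x$.
2. For every unit vector $\vartheta$ there is a unit vector $\vartheta'$ with $\psi(\vartheta',\cdot)=-\psi(\vartheta,\cdot)$.
3. For some $\kappa>0$ and every unit vector $\vartheta$, there is a unit vector $e$ with $e\cdot\nabla\psi(\vartheta,x)\ge\kappa$ for all $x$.

**Example (smoothed ReLU).** Let $\|x\|\le1$, $\vartheta=(a,w,b)$ and $\sigma(u)=\tau\log(1+e^{u/\tau})$, with any fixed $\tau>0$. Set
$$\psi(\vartheta,x)=a\|\vartheta\|\,\sigma\big((w\cdot x+b)/\|\vartheta\|\big).$$
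This differs from the ReLU unit $a(w\cdot x+b)_+$ by at most $\tau\|\vartheta\|^2$. Property 1 is clear, and property 2 follows by negating $a$. For property 3, take the output-weight direction. On the sphere, with $u=w\cdot x+b$, we have $\partial_a\psi=\sigma(u)+a^2(\sigma(u)-u\sigma'(u))\ge\sigma(-\sqrt2)$.

Throughout, $C$, $O(\cdot)$ and $\lesssim$ hide constants depending only on $\psi$.

**Sharpness:** Let $J$ be the Jacobian of $F$. As in [1], the sharpness is the top eigenvalue $\Lambda=\|J\|^2$ of the neural tangent kernel.

**Update rule:** With $\nu=m^{-1/4}$, we run
$$\Theta(t+1)=\Theta(t)-\eta\nabla\mathcal L(\Theta(t))+\xi_t+\xi_t'.$$
The *kick* $\xi_t$ adds a uniformly directed vector of length $\nu$ to one uniformly chosen unit. The *dense noise* $\xi'_t$ is uniform in the ball of radius $\nu^2$ in $\mathbb R^{km}$. All these choices are independent. They take the place of the assumption in [1] that the unstable direction is excited.

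## 3 A Two-step Analysis of GD Dynamics

In this section and the appendix we rescale: $\theta=\sqrt\eta\,\Theta$ and $y=\eta Y$. The iteration becomes GD with step size one on
$$L(\theta)=\tfrac12\|r(\theta)\|^2,\qquad r(\theta)=F(\theta)-y,$$
with a perturbation of norm at most $\nu$. The rescaled sharpness is $S(\theta)=\|J(\theta)\|^2=\eta\Lambda(\Theta)$. Call $\theta$ *stable* if $S(\theta)\le2$. Write $\theta^+=\theta-\nabla L(\theta)$ for the unperturbed step.

### 3.1 The Norm of the Weights

Applying $J^\top$ to the all-ones vector gives the lower bound in
$$\kappa^2\|\theta\|^2\le S(\theta)\lesssim\|\theta\|^2. \tag{1}$$
Euler's identity $J\theta=2F$ gives
$$\|\theta^+\|^2-\|\theta\|^2=-4\langle r,F\rangle+\|J^\top r\|^2. \tag{2}$$
So the norm determines the sharpness up to a constant factor, and a large residual lowers the norm while $S<4$. This alone does not prevent divergence, since $S$ could pass $4$ while the norm falls.

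### 3.2 Center and Oscillation

Define the following functions of $\theta$:
$$v=\tfrac12\nabla L(\theta),\qquad c=\theta-v,\qquad u=v(\theta)+v(\theta^+),\qquad p=\tfrac12\big(r(\theta)+r(\theta^+)\big).$$
Then $\theta=c+v$ and $\theta^+=c-v$. Thus $c$ is the center and $v$ is the oscillation. One step moves the center by $-u$, and $p$ is the averaged residual. For a stable reference point $z$, put
$$V(\theta,z)=2\|c-z\|^2+\|v\|^2,\qquad G(\theta)=\|p\|^2+u\cdot v.$$
Excess sharpness makes $\|v\|^2$ grow. It also makes the oscillation push $c$ toward $z$. The weights $2$ and $1$ make these effects cancel, and $G$ absorbs the discretization error (Lemma A.1).

Homogeneity supplies a reference point for every state:
$$\hat z=c\,\min\{1,\sqrt{2/S(c)}\},\qquad \hat r=r(\hat z),\qquad W=V(\theta,\hat z).$$
The quantity $W$ measures the size of the current spike, and $\hat r$ is the residual with the spike removed.

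## 4 A Theoretical Analysis for Nonlinear 2-Layer NN

### 4.1 Main Theorems

**Theorem 1.** *Under Assumption 2.1 there is $\eta_0>0$, depending only on $\psi$, with the following property. Let*
$$\eta\le\eta_0,\qquad T=\exp(\eta^{-1/4000}),\qquad \eta^{-12}\le m\le T.$$
*Take any dataset, and any initialization with $\Lambda(0)\le2/\eta$ and $\mathcal L(0)\le\eta^{-1/2}$. With probability at least $1-1/T$, the following hold on $[0,T]$.*

*(a) (Self-stabilization) At every step, $\Lambda(t)\le(2+\eta^{1/4})/\eta$.*

*(b) (Sharpening) Let $m^{-1/80}\le\gamma\le\eta$. If $\Lambda(t)\le(2-\eta^{1/4})/\eta$ throughout an interval of at least $\gamma^{-20}$ steps, then some step $t$ in it satisfies*
$$\mathcal L(t)\le\mathcal L(g)+\gamma(1+\|g\|_1)\quad\text{for all networks }g.$$

*(c) (Non-monotonic loss) For every interval $I$ of at least $\eta^{-3}$ steps,*
$$\frac1{|I|}\sum_{t\in I}\mathcal L(t)\le\inf_g\big\{\mathcal L(g)+\eta^{1/5}(1+\|g\|_1)\big\}.$$

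The proof also gives (a) for the top Hessian eigenvalue wherever the Hessian exists. Parts (a) and (b) immediately yield a two-sided statement.

**Corollary 4.1 (Progressive sharpening).** *Suppose that, for some network $g$ and some $\gamma$ as in (b),*
$$\mathcal L(g)+\gamma(1+\|g\|_1)<\inf\{\mathcal L(\Theta):\Lambda(\Theta)\le2/\eta\}.$$
*Then, on the event of Theorem 1, every interval $I\subset[0,T]$ of at least $\gamma^{-20}$ steps satisfies*
$$\Big|\eta\max_{t\in I}\Lambda(t)-2\Big|\le\eta^{1/4}.$$

The hypothesis says that stability restricts how well the data can be fitted. It holds when the label depends on a feature of small scale.

For example, take smoothed ReLUs and the inputs $\pm\eta^2e_1$ with labels $\pm1$. By (1), stable networks are $O(1/\eta)$-Lipschitz, so their loss is at least $1/2-O(\eta)$. Since $\sigma(u)-\sigma(-u)=u$, there is an interpolant with $\|g\|_1\lesssim\eta^{-2}$. Hence $\gamma=\eta^3$ works for $m\ge\eta^{-240}$, and the constant $2$ in (a) is optimal.

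This sharpening is not accumulated noise. Over $\gamma^{-20}$ steps the perturbations have total length at most $2$, while $\|\Theta\|$ reaches order $\eta^{-1/2}$.

**Theorem 2.** *In the setting of Theorem 1, let the data be i.i.d. Let $\mathcal R(f)=\frac12\mathbb E(f(x)-y)^2$, and let $\hat f_t$ be the network at step $t$ with its output truncated to $[-1,1]$. For every fixed interval $I\subset[0,T]$ of at least $\eta^{-3}$ steps,*
$$\mathbb E\,\frac1{|I|}\sum_{t\in I}\mathcal R(\hat f_t)\le\inf_g\big\{\mathcal R(g)+\eta^{1/5}(2+\|g\|_1)\big\}+\frac C{\eta\sqrt n}.$$
*For smoothed ReLUs and any distribution with $\|x\|\le 1$ and $|y|\le1$, the right side tends to the Bayes risk when $\eta\to0$ and $\eta\sqrt n\to\infty$.*

In contrast, fix a sample with distinct inputs and let $\eta\to0$. By (c), the same algorithm drives the average training loss of the smoothed ReLU network to zero, however noisy the labels are. So it is the step size that stops the noise from being fitted.

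### 4.2 The Proof Sketch

Assign each state a scale $\rho$. It measures both the size of the current spike and the largest correlation of $\hat r$ with a single unit. The potential is $\|\hat r\|^2+\rho^{2.02}$.

Suppose the potential does not drop. The energy of Section 3.2 then confines GD to a ball of radius $O(\sqrt\rho)$ for $1/\rho$ steps. By (2), confinement limits the total oscillation. Since instability amplifies the dense noise, this in turn limits the excess sharpness.

Chaining such windows shows that the averaged residual stays nearly constant for much longer than $1/\rho$ steps. If it were still correlated with some unit, a kicked unit would grow exponentially and violate (1). So the scale halves, and the potential drops after all. This continues down to $\rho=\eta^{5/4}$, where the potential is small in any case. Errors therefore never accumulate. The full proof is in Appendix A.

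## 5 Discussions and Open Problems

The results are asymptotic in $\eta$. We have not optimized the exponents, and $\eta_0$ depends on the input dimension and on the smoothing. The proof uses higher derivatives, so it does not cover the exact ReLU. It also needs the perturbations. Experiments in [20] suggest that some noise is necessary, since higher numerical precision can make GD blow up.

Our upper bound on the sharpness holds at every step, but our lower bound concerns its maximum over a window. Whether the sharpness is close to $2/\eta$ at most steps, under the hypothesis of Corollary 4.1, remains open. So does the extension to deep networks, where (1) can fail.

## References

[1] Z. Li, Z. Wang, J. Li. Analyzing sharpness along GD trajectory: progressive sharpening and edge of stability. arXiv:2207.12678.

[2] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065.

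[3] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR 2023.

[4] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206.

[5] R. Berthier. The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.

[6] F. Triggiano. Averaging principles for central flows at the edge of stability. arXiv:2612.30515.

[7] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745.

[8] L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.

[9] X. Zhu, Z. Wang, X. Wang, M. Zhou, R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. arXiv:2210.03294.

[10] L. Liu, Z. Zhang, S. Du, T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. arXiv:2503.02809.

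[11] Y. Cai, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks. arXiv:2406.08654.

[12] D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks. arXiv:2406.06838.

[13] D. Meltzer, J. Liu. Catapult dynamics and phase transitions in quadratic nets. 2023.

[14] E. Regis, S. Chewi. Rod flow: a continuous-time model for gradient descent at the edge of stability. arXiv:2602.01480.

[15] E. Litman. The origin of edge of stability. arXiv:2604.20446.

[16] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.

[17] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.

[18] C. Wei, J. D. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS 2019.

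[19] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[20] G. Yoo, M. Song, C. Yun. Understanding sharpness dynamics in NN training with a minimalist example. arXiv:2506.06940.

## A Proof for Section 4

### A.1 Detailed Settings

We use the rescaled variables of Section 3 and take $\eta$ sufficiently small. Thus $\|y\|\le\eta$ and $\nu\le\eta^3$. A subscript $t$ means evaluation at the iterate $\theta_t$.

For $g\in\mathbb R^n$ let $\varphi_g(\vartheta)=\langle g,\psi(\vartheta,\cdot)\rangle$. Let $|g|_*$ be the largest norm of a derivative of $\varphi_g$ of order $0,1,2$ or $3$ on the unit sphere. This is a seminorm, and $|g|_*\lesssim\|g\|$.

The $j$-th block of $J(\theta)^\top g$ is $\nabla\varphi_g(\theta_j)$. By homogeneity, $\nabla\varphi_g$ vanishes at $0$ and is $|g|_*$-Lipschitz. Hence
$$\begin{gathered}
\|(J(\theta)^\top g)_j\|\le|g|_*\|\theta_j\|,\qquad \|(J(\theta)-J(\theta'))^\top g\|\le|g|_*\|\theta-\theta'\|,\\
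|\langle g,F(\theta+h)-F(\theta)-J(\theta)h\rangle|\le|g|_*\|h\|^2.
\end{gathered}\tag{3}$$
By (1), all points below have norm $O(1)$. There $F,J,S,\nabla L,V$ and $G$ are $O(1)$-Lipschitz, so one perturbation changes each of them by $O(\nu)$.

### A.2 One Step

**Lemma A.1.** *Let $\eta^2\le\rho\le\eta^{1/2}$, let $z$ be stable, and put $R=r(z)$. Suppose $|R|_*\lesssim\rho$ and $V:=V(\theta,z)\lesssim\rho$. Then $\|R\|,\|r\|\lesssim\sqrt\rho$, $S(\theta)\le2+C\sqrt\rho$ and $W\lesssim\rho$. Moreover, with $e=p-R$:*

*(i) $V(\theta^+,z)\le V+3\|u\|^2-2(\|p\|^2-\|R\|^2)-\|e\|^2+C\rho V$.*

*(ii) $G(\theta^+)\le G-\|u\|^2+C\rho\|v\|^2$.*

*(iii) $-C\rho^{3/2}\le G-\|R\|^2\le C(V+\rho^{3/2})$, and $G\lesssim\|r\|^2$.*

*(iv) $\|\hat r-p\|^2\lesssim\rho W$, and $\|\hat r\|^2\le\|p\|^2+\frac18\|e\|^2+C\rho W+C\eta^2\sqrt\rho$.*

*Proof.* We have $\|R\|^2=\langle R,F(z)\rangle-\langle R,y\rangle\le|R|_*\|z\|^2+\eta\|R\|$, so $\|R\|\lesssim\sqrt\rho$. The points $c$ and $c\pm v$ are within $O(\sqrt V)$ of $z$. This gives the bounds on $r$, $S$ and $W$, as well as $\|e\|\lesssim\sqrt V$. Also $\|u\|\lesssim\|v\|$ and $|p|_*\lesssim\rho+\|e\|$. By (3), each block satisfies $\|v_j\|\lesssim\sqrt\rho\|c_j\|$.

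Put $v^+=v(\theta^+)$ and
$$q=\tfrac12\big(F(c+v)-F(c-v)\big),\quad \bar J=\tfrac12\big(J(c+v)+J(c-v)\big),\quad \tilde J=\tfrac12\big(J(c+v)-J(c-v)\big).$$
Since $r(c\pm v)=p\pm q$, we have the exact identities
$$u=\bar J^\top p+\tilde J^\top q,\qquad v-v^+=\bar J^\top q+\tilde J^\top p.\tag{4}$$
We claim that, for every $h$,
$$\|J(c+h)v-q-\tilde Jh\|\lesssim\sqrt\rho\,(\|v\|^2+\|h\|^2).\tag{5}$$
It suffices to check the contribution of one unit at one input.

- If $\|h_j\|\le\|c_j\|/2$, expand around $c_j$. The terms containing $\nabla\psi(c_j)$ and $\nabla^2\psi(c_j)$ cancel. Third derivatives are $O(1/\|c_j\|)$, so the remainder is $O\big(\|v_j\|(\|v_j\|^2+\|h_j\|^2)/\|c_j\|\big)$.
- Otherwise, Lipschitz continuity of $\nabla\psi$ bounds the contribution by $O\big(\|v_j\|(\|v_j\|+\|h_j\|)\big)=O(\sqrt\rho\|h_j\|^2)$.

Units with $c_j=0$ have $v_j=0$ and contribute nothing. This proves (5).

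Averaging (5) over $h=\pm v$ gives $\|\bar Jv-q\|\lesssim\sqrt\rho\|v\|^2$. Together with (3), (4) and $\|q\|\lesssim\|v\|$, this yields
$$u\cdot v=2\|v\|^2-(v-v^+)\cdot v=2\|v\|^2-\|q\|^2+O\big((\rho+\|e\|)V\big).\tag{6}$$

(i) Let $h=z-c$. Expand $F(z)$ around $c+v$ and around $c-v$, and average. By (3),
$$\langle p,\bar Jh\rangle=\langle p,R-p\rangle+O(|p|_*V).$$
By (5), $\langle q,\tilde Jh\rangle=\langle q,J(z)v-q\rangle+O(\rho V)$. Stability of $z$ gives $2\langle q,J(z)v-q\rangle\le2\|v\|^2-\|q\|^2$. So (4) implies
$$2u\cdot h\le\|R\|^2-\|p\|^2-\|e\|^2+\big(2\|v\|^2-\|q\|^2\big)+C(\rho+\|e\|)V.$$
Now $V(\theta^+,z)-V=3\|u\|^2+4u\cdot h-2u\cdot v$. On substituting (6), the term $2\|v\|^2-\|q\|^2$ cancels. Finish with $C\|e\|V\le\|e\|^2+O(\rho V)$.

(ii) Two unperturbed steps take $\theta$ to $\theta-2u$. Thus $p(\theta^+)-p=-\bar Ju+E$, where $\|E\|\lesssim\|v\|\|u\|$. Since $\bar J^\top p=u+O(\|v\|^2)$ and $\|p\|\lesssim\sqrt\rho$,
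$$\|p(\theta^+)\|^2-\|p\|^2=-2\|u\|^2+\|\bar Ju\|^2+O(\sqrt\rho\|v\|\|u\|).$$
Let $v^{++}=v(\theta-2u)$. By (3),
$$v^{++}-v=-\bar J^\top\bar Ju+O(\sqrt\rho\|u\|),\qquad v^+-v=-\bar J^\top\bar Jv+O(\sqrt\rho\|v\|).$$
The increment of $u\cdot v$ is therefore
$$(v^{++}-v)\cdot v^++u\cdot(v^+-v)=-\|\bar Ju\|^2+O(\sqrt\rho\|v\|\|u\|).$$
Add the two increments and apply Young's inequality.

(iii) Write $G-\|R\|^2=\|e\|^2+2\langle R,e\rangle+u\cdot v$. By (3), $|\langle R,e\rangle|\lesssim|R|_*\sqrt V\lesssim\rho^{3/2}$. Since $\|q\|\le(\sqrt2+C\sqrt\rho)\|v\|$, equation (6) gives $u\cdot v\ge-C\rho^{3/2}$. The upper bounds follow from $\|e\|^2,|u\cdot v|\lesssim V$ and $\|p\|,\|v\|\lesssim\|r\|$.

(iv) Write $\hat z=\sqrt{1-d}\,c$. If $d>0$ then $\|c\|\gtrsim1$ by (1), so in all cases $d\lesssim\sqrt W$. We have
$$\hat r=r(c)-dF(c)=(1-d)r(c)-dy.$$
Also $\|F(c)\|\lesssim\sqrt\rho$ and $\|r(c)-p\|\lesssim\|v\|^2$. These give the first bound. By convexity and (3),
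$$\|\hat r\|^2\le\|r(c)\|^2+d\eta^2\le\|p\|^2+C(\rho+\|e\|)\|v\|^2+C\eta^2\sqrt\rho.$$
Young's inequality gives the second bound. ∎

### A.3 The Effect of the Perturbations

Put $\ell=\eta^{-1/2000}=(\log T)^2$.

**Lemma A.2 (Instability forces motion).** *There is a constant $c_1\in(0,1/2)$ such that, for each $s\ge0$ and $N\ge1$, the following event has probability at most $T^{-4}$:*
$$2+\ell/N<S_s\le3,\qquad \|\theta_t-\theta_s\|+\|r_t\|\le c_1/N\quad\text{for all }s\le t\le s+N.$$

*Proof.* The event is empty unless $N>\ell$. Condition on $\theta_s$, and let $\omega$ be a top unit eigenvector of $J_s^\top J_s$. Condition also on all noise except the $\omega$-component of the dense noise at step $s$.

Suppose two values of this component, at distance $d$, both produce the event. For small $c_1$, (3) shows that the difference $h_t$ of the two runs satisfies
$$h_{s+1}=d\omega,\qquad \|h_{t+1}-(I-J_s^\top J_s)h_t\|\le\|h_t\|/(4N)\quad(s<t<s+N).$$
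Put $\mu=S_s-1=\|I-J_s^\top J_s\|$. Then $\|h_{s+1+j}\|\le2\mu^jd$ for $j<N$. Summing the propagated errors gives
$$1\ge\|h_{s+N}\|\ge\mu^{N-1}d/2\ge e^{\ell/2}d/2.$$
So the dense-noise values producing the event meet each line parallel to $\omega$ in a set of diameter at most $2e^{-\ell/2}$. The ratio of the volumes of the unit balls in dimensions $km-1$ and $km$ is at most $\sqrt{km}$. The probability is therefore at most $2e^{-\ell/2}\sqrt{km}/(\sqrt\eta\,\nu^2)\le T^{-4}$. ∎

**Lemma A.3 (A correlated residual cannot persist).** *Let $R\in\mathbb R^n$ and $\rho$ be functions of $\theta_s$. Put $Q=\rho^{-1/400}$ and $I=[s,s+Q/\rho]$. The probability that all of the following hold is at most $T^{-4}$:*
$$\nu^{5/12}\le\rho\le\eta^{1/4},\qquad \|R\|\le1,\qquad \rho/4\le|R|_*\le\rho,$$
$$\max_{t\in I}S_t\le3,\qquad \sum_{t\in I}\big(\|p_t-R\|+|r_t|_*^2\big)\le\rho^{1/250}.$$

*Proof.* Condition on $\theta_s$ and assume the first line. Let $\beta=\min\{1/1000,1/(4k)\}$. On the annulus $1/2\le\|\vartheta\|\le2$, the Gagliardo–Nirenberg inequality gives
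$$\|\varphi_R\|_{C^3}\le C_l\|\varphi_R\|_{C^0}^{1-3/l}\|\varphi_R\|_{C^l}^{3/l}\qquad(l>3).$$
Take $l$ large depending on $\beta$, and use Assumption 2.1(2). It follows that $\chi(\vartheta)=-\varphi_R(\vartheta)/\|\vartheta\|^2$ is at least $4\rho^{1+\beta}$ at some unit vector $\vartheta_*$. Note that $\|\nabla\chi\|\lesssim\rho/\|\vartheta\|$ and $\|\nabla^2\chi\|\lesssim\rho/\|\vartheta\|^2$.

*A suitable unit is kicked.* Call a step in the first half of $I$ successful if its kick hits a unit of norm at most $\rho\sqrt\eta\,\nu$, in a direction within $\rho^\beta/C$ of $\vartheta_*$. Afterwards that unit has norm at least $\sqrt\eta\,\nu/2$ and $\chi\ge3\rho^{1+\beta}$.

While $S_t\le3$, the fraction of units that are too large is $O(1/(m\rho^2\eta\nu^2))=o(1)$ by (1). So each step succeeds with conditional probability $\gtrsim\rho^{1/4}$. By a Chernoff bound, except with probability $e^{-\rho^{-1/2}}$, either $S_t$ exceeds $3$ on $I$ or there are at least $2\rho^{-1/2}$ successes.

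The probability that at least $\rho^{-1/2}$ kicks in $I$ hit a unit already kicked in $I$ is at most $(|I|^2/m)^{\rho^{-1/2}}\le e^{-\rho^{-1/2}}$. Since $2e^{-\rho^{-1/2}}\le T^{-4}$, we may assume that some successful unit is not kicked again in $I$.

*That unit grows too much.* Suppose the second line of the lemma holds. While the unit has norm at least $\sqrt\eta\,\nu/4$, two steps act on it by
$$\vartheta\mapsto\vartheta-2\nabla\varphi_R(\vartheta)+O(\epsilon_t\|\vartheta\|),\qquad \epsilon_t=\|p_t-R\|+|r_t|_*^2+|r_{t+1}|_*^2+\nu.$$
We have $\vartheta\cdot\nabla\varphi_R=2\varphi_R$ and $\nabla\chi\cdot\nabla\varphi_R\le0$. Thus $\log\|\vartheta\|$ increases by $4\chi+O(\epsilon_t+\rho^2)$, and $\chi$ decreases by at most $C\rho(\epsilon_t+\rho^2)$.

The sum of $\epsilon_t+\rho^2$ over these steps is $O(\rho^{1/250})=o(\rho^\beta)$. By induction, $\chi$ stays above $2\rho^{1+\beta}$ and the norm stays above $\sqrt\eta\,\nu/4$. Over the second half of $I$, the log-norm therefore rises by $\gtrsim Q\rho^\beta\ge\eta^{-3/8000}$. But it starts above $-C\eta^{-1/4000}$ and is bounded above by (1). This is a contradiction. ∎

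Define
$$R_t=\hat r(\theta_t),\qquad P_t=\|R_t\|^2,\qquad \rho_t=\max\{|R_t|_*,W_t^{1/1.04}\},\qquad \rho_{\min}=\eta^{5/4}.$$
Exclude the events of Lemma A.2 for all $s,N\le2T$. For all $s\le T$, exclude the events of Lemma A.3 for the two choices
$$(R,\rho)=(R_s,\max\{\rho_s,\rho_{\min}\})\qquad\text{and}\qquad(R,\rho)=(r_s,|r_s|_*).$$
The total excluded probability is at most $1/T$. The rest of the proof of Theorem 1 is deterministic.

### A.4 Self-Stabilization

Fix $s\le T$ with $\rho:=\max\{\rho_s,\rho_{\min}\}\le\eta^{1/2}$. Then $\eta^2\le\rho^{1.6}$ and $\nu\le\rho^{2.4}$. Put
$$\Delta=\rho^{2.02},\qquad\lambda=\lceil1/\rho\rceil,\qquad Q=\rho^{-1/400}.$$
Let $t_*$ be the first $t>s$ with $P_t+\rho_t^{2.02}\le P_s-\Delta$, or $\infty$ if there is none. Call $i\in[s,t_*)$ an *anchor* if
$$W_i\le\rho^{1.04},\qquad|R_i|_*\le2\rho,\qquad P_i\le P_s+\Delta.$$
The time $s$ is an anchor. The *window* of an anchor $i$ is $[i,\min\{i+3\lambda,t_*\})$.

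**Lemma A.4.** *Let $i$ be an anchor. Then $V(\theta_t,\hat z_i)\le\rho$ on its window and at the window's right endpoint. Summing over the window,*
$$\sum\|r_t\|^2\lesssim\sqrt\rho,\qquad\sum\|p_t-R_i\|^2\lesssim\lambda\Delta.$$
*If $i+3\lambda<t_*$, there is $i'\in(i,i+\lambda]$ with*
$$W_{i'}\le(\rho/2)^{1.04},\qquad P_{i'}\le P_i+C\rho^{3.04}(i'-i),\qquad\|R_{i'}-R_i\|^2\lesssim\Delta.$$

*Proof.* Write $V_t=V(\theta_t,\hat z_i)$. Let $\tau$ be the first time after $i$ at which $V_t>\rho$ or the window ends. Then $V_\tau\lesssim\rho$, so Lemma A.1 applies on $[i,\tau]$ with $z=\hat z_i$. Unmarked sums run over $[i,\tau)$.

*Step 1: the norm limits the oscillation.* Since $S_t\le3$, equation (2) gives
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2\le-\tfrac12\|r_t\|^2+C\eta^2.$$
The squared norm changes by $O(\sqrt\rho)$ in total, and $\lambda\eta^2\lesssim\sqrt\rho$. Hence $\sum\|v_t\|^2\lesssim\sum\|r_t\|^2\lesssim\sqrt\rho$.

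*Step 2: spikes are small on average.* Put $N_1=\lceil\rho^{-5/6}\rceil$ and $N=\lceil\rho^{-7/12}\rceil$. The first $N_1$ and last $N$ steps contribute $O(\rho^{1/6})$ to $\sum W_t$. Suppose there are other steps.

By Step 1, one of the first $N_1$ times has $\|r_t\|^2\lesssim\rho^{4/3}$. Sum Lemma A.1(ii) from that time and use (iii):
$$\sum_{i+N_1\le t<\tau}\|u_t\|^2\lesssim\rho^{4/3}+\rho^{3/2}+\lambda\nu\lesssim\rho^{4/3}.$$
For $i+N_1\le t\le\tau-N$, let
$$\delta_t=1/N+\|r_t\|+\sum_{t\le j<t+N}\|u_j\|.$$
Since $\theta_{j+2}=\theta_j-2u_j+O(\nu)$ and $N\nu\le1/N$, we have $\|\theta_j-\theta_t\|+\|r_j\|\le C\delta_t$ for $j\in[t,t+N]$, where we take $C\ge1$.

Apply Lemma A.2 with length $\lfloor c_1/(C\delta_t)\rfloor\le N$. It gives $S_t\le2+O(\ell\delta_t)$, a bound that is trivial when this length is zero. Thus $W_t\lesssim\ell^2\delta_t^2$. By Cauchy–Schwarz,
$$\sum W_t\lesssim\rho^{1/6}+\ell^2\big(\lambda/N^2+\sqrt\rho+N^2\rho^{4/3}\big)\lesssim\ell^2\rho^{1/6}\le\rho^{0.15}.\tag{7}$$

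*Step 3: the energy inequality.* Define
$$U_t=V_t+3(G_t-P_i)+C_1\rho^{3/2},\qquad X_t=P_t-P_i+\tfrac18\|R_t-R_i\|^2.$$
By Lemma A.1(iii), we can choose $C_1$ so that $U_t\ge V_t$, and then $U_i\lesssim\rho^{1.04}$. Parts (i) and (ii), followed by (iv), give
$$\begin{aligned}U_{t+1}&\le(1+C_2\rho)U_t-2(\|p_t\|^2-P_i)-\|p_t-R_i\|^2+C\nu\\&\le(1+C_2\rho)U_t-2X_t+C(\rho W_t+\rho^{2.1}).\end{aligned}$$
The weights $w_t=(1+C_2\rho)^{-(t+1-i)}$ lie between a positive constant and $1$. Multiply by $w_t$, sum, and use (7). For every $\tau'\in(i,\tau]$,
$$w_{\tau'-1}U_{\tau'}+2\sum_{i\le t<\tau'}w_tX_t\le C\rho^{1.04}.\tag{8}$$

*Step 4: confinement.* For $i\le t<\tau$ we have $t<t_*$, so $P_t>P_i-2\Delta-\rho_t^{2.02}$. Since $2.02/1.04>1.9$,
$$\rho_t^{2.02}\le C\Delta+C\|R_t-R_i\|^{2.02}+W_t^{1.9}.$$
As $\|R_t-R_i\|\lesssim\sqrt\rho$, it follows that
$$X_t\ge\tfrac1{16}\|R_t-R_i\|^2-C\Delta-W_t^{1.9}.\tag{9}$$
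By (7) and $W_t\lesssim\rho$, we have $\sum W_t^{1.9}\lesssim\rho^{1.05}$. Substituting (9) into (8) gives
$$V_\tau+\sum\|R_t-R_i\|^2\lesssim\lambda\Delta\lesssim\rho^{1.02}.$$
So $V_\tau<\rho$, and $\tau$ is the end of the window. Lemma A.1(iv) and (7) now give the bound on $\sum\|p_t-R_i\|^2$.

*Step 5: choosing $i'$.* Call $t\in(i,i+\lambda]$ good if $W_t\le(\rho/2)^{1.04}$. By (7), only $O(\rho^{-0.89})$ times are not good. By (9), they contribute at least $-C\rho^{1.04}$ to the sum in (8) with $\tau'=i+\lambda+1$. Also $X_i=0$. Therefore
$$\sum_{\text{good}}w_tX_t\le C\rho^{1.04},\qquad\text{while}\qquad\sum_{\text{good}}w_t(t-i)\gtrsim\lambda^2.$$
Some good $i'$ thus has $X_{i'}\le C\rho^{3.04}(i'-i)$. This bounds $P_{i'}$, and (9) then bounds $\|R_{i'}-R_i\|^2$. ∎

**Lemma A.5.** *There is $s'\in(s,s+2Q/\rho]$ such that $S_t\le2+C\sqrt\rho$ and $\|r_t\|\lesssim\sqrt\rho$ on $[s,s']$, and $\sum_{s\le t<s'}|p_t|_*\lesssim Q$. Moreover, one of the following holds:*

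1. *$P_{s'}+\rho_{s'}^{2.02}\le P_s-\Delta$.*
2. *$s'-s\ge\lambda$ and $P_{s'}+\rho_{s'}^{2.02}\le P_s+\Delta/2$.*

*Proof.* Let $E=\lfloor s+Q/\rho\rfloor+1$. Starting at $i=s$, repeatedly pass from $i$ to the time $i'$ of Lemma A.4, as long as $i<E$ and $i+3\lambda<t_*$. We claim that every time $i$ reached satisfies
$$P_i\le P_s+\Delta/8,\qquad\|R_i-R_s\|\lesssim Q\sqrt\Delta=o(\rho),\tag{10}$$
and hence is an anchor.

The first bound holds because the increments sum to $O(Q\rho^{2.04})=o(\Delta)$. For the second, consider two earlier anchors at most $2\lambda$ apart. Their windows have full length and share at least $\lambda$ steps. By Lemma A.4, their residuals differ by $O(\sqrt\Delta)$. Consecutive anchors are at most $\lambda$ apart, so the predecessor of $i$ is linked to $s$ by $O(Q)$ such pairs. The last increment is also $O(\sqrt\Delta)$. This proves (10) by induction.

The interval $[s,\min\{t_*,E\})$ is covered by $O(Q)$ of the windows. Lemmas A.1 and A.4 give the stated bounds on $S_t$ and $r_t$ there, including at the right endpoint. Summing over this interval and using (10),
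$$\sum\|p_t-R_s\|\lesssim Q^2\lambda\sqrt\Delta\lesssim\rho^{1/200},\qquad\sum\|r_t\|^2\lesssim Q\sqrt\rho.$$
In particular, $\sum|p_t|_*\lesssim Q$.

If $t_*\le E$, take $s'=t_*$, which gives alternative 1. Otherwise the displayed bounds hold on all of $[s,s+Q/\rho]$, and Lemma A.3 forces $|R_s|_*<\rho/4$. Let $s'$ be the first anchor in the chain with $s'\ge s+\lambda$. By (10) and the bound on $W_{s'}$, we have $\rho_{s'}\le\rho/2$. Thus $P_{s'}+\rho_{s'}^{2.02}\le P_s+\Delta/8+\Delta/4$, which gives alternative 2. ∎

### A.5 Proof of Theorem 1

**Part (a).** Let $\Phi_t=P_t+\max\{\rho_t,\rho_{\min}\}^{2.02}$. The initial conditions give $\|r_0\|\lesssim\eta^{3/4}$ and $S_0\le2$. Hence $W_0,P_0,\Phi_0\lesssim\eta^{3/2}$.

Starting at $s=0$, apply Lemma A.5 repeatedly, and call the intervals $[s,s')$ epochs. Note that $\Phi_s=P_s+\Delta$, and that $\Phi_{s'}\le P_{s'}+\rho_{s'}^{2.02}+\rho_{\min}^{2.02}$. There are two cases.

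- If alternative 1 holds or $\rho\ge2\rho_{\min}$, then $\Phi_{s'}\le\Phi_s-\Delta/4$.
- Otherwise $\Phi_{s'}\le\Phi_s-\Delta/2+\rho_{\min}^{2.02}$ and $s'-s\ge1/(2\rho_{\min})$. In this case Lemma A.1 gives $P_s\lesssim\rho_{\min}$, so $\Phi_{s'}\lesssim\rho_{\min}$ regardless of the earlier history.

By induction, $\Phi_s\lesssim\eta^{5/4}$ at the start of every epoch. Its scale therefore satisfies $\rho\le\eta^{0.6}$, so Lemma A.5 applies again. We conclude that
$$S_t\le2+C\eta^{0.3},\qquad\|r_t\|\lesssim\eta^{0.3}\qquad(t\le T).\tag{11}$$
This proves (a). By (3), the Hessian differs from $J^\top J$ by at most $|r_t|_*\lesssim\eta^{0.3}$ in norm, which gives the Hessian version.

**Part (b).** Put $\delta=\gamma^4$. The interval has at least $\delta^{-5}$ steps, and $\nu\le\delta^5$. On it, (3), (11) and the bound $S_t\le2-\eta^{1/4}$ give
$$L_{t+1}\le L_t-\tfrac14\eta^{1/4}\|\nabla L_t\|^2+C\nu.$$
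The average of $\|\nabla L_t\|^2$ is therefore $O(\eta^{-1/4}\delta^5)=O(\delta^{4.9})$. So some subinterval of $\lceil\delta^{-1.1}\rceil$ steps has $\sum\|\nabla L_t\|\lesssim\delta^{1.35}$. If $s$ is its first step, then $\|r_t-r_s\|+\|p_t-r_s\|\lesssim\delta^{1.35}$ throughout it.

Suppose $\rho:=|r_s|_*>\delta$. By (11), $\rho\le\eta^{1/4}$. The interval $[s,s+\rho^{-1-1/400}]$ lies in our subinterval, and on it
$$\sum\big(\|p_t-r_s\|+|r_t|_*^2\big)\lesssim\rho^{1/4}.$$
This is an excluded event of Lemma A.3. Hence $|r_s|_*\le\gamma^4$. By convexity and (1), every network $g$ satisfies
$$\mathcal L(s)-\mathcal L(g)\le\eta^{-1}\langle r_s,F(\Theta(s))-g\rangle\le\frac{\gamma^4}\eta\Big(\frac C\eta+\|g\|_1\Big)\le\gamma(1+\|g\|_1).$$

**Part (c).** Both cases in part (a) imply
$$\Phi_{s'}\le\Phi_s-\tfrac14\rho_{\min}^{2.02}+2\rho_{\min}^{3.02}(s'-s).$$
Sum this over the epochs meeting $I$. Each is shorter than $|I|$, so their number is $O(\rho_{\min}|I|+\rho_{\min}^{-1.02})=O(\rho_{\min}|I|)$. Write $\operatorname{avg}$ for the average over $I$. Lemma A.5 gives
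$$\operatorname{avg}|p_t|_*\lesssim\rho_{\min}^{1-1/400}\le\eta^{1.24}.\tag{12}$$

By (3), $\|J^\top r\|^2=\langle r,r-r(\theta^+)\rangle+O(\|r\|^3)$. The norm identity (2) becomes
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2=-3\|r_t\|^2-\langle r_t,r_{t+1}\rangle-4\langle r_t,y\rangle+O(\|r_t\|^3+\nu).$$
Average over $I$, using $p_t=(r_t+r_{t+1})/2+O(\nu)$ and (11). Boundary terms are $O(1/|I|)$, so
$$\operatorname{avg}\big(\|r_t\|^2+\|p_t\|^2+2\langle p_t,y\rangle\big)=O\big(\eta^3+\eta^{0.3}\operatorname{avg}\|r_t\|^2\big).$$
Since $\|p\|^2+2\langle p,y\rangle\ge-\eta^2$, we get $\operatorname{avg}\|r_t\|^2\lesssim\eta^2$. The right side is thus $O(\eta^{2.3})$.

For any network $g$,
$$\|p\|^2+2\langle p,y\rangle\ge-\|y-\eta g\|^2-2\eta\|g\|_1|p|_*.$$
With (12), this yields
$$\operatorname{avg}\|r_t\|^2\le\|y-\eta g\|^2+C\eta^{2.24}(1+\|g\|_1).$$
Dividing by $2\eta^2$ proves (c). ∎

### A.6 Proof of Theorem 2

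On the event of Theorem 1, inequality (1) gives $\|f_{\Theta(t)}\|_1\le B:=3/(\kappa^2\eta)$ for all $t\le T$.

Let $\varsigma\in\{\pm1\}^n$ have independent uniform signs. For an integer $l>k/2$, the Sobolev space $H^l$ of the annulus embeds in $C^0$. Hence
$$\mathbb E\sup_{\|\vartheta\|=1}|\varphi_\varsigma(\vartheta)|\lesssim\big(\mathbb E\|\varphi_\varsigma\|_{H^l}^2\big)^{1/2}\lesssim n^{-1/2}.$$
So the networks with $\|g\|_1\le B$ have Rademacher complexity $O(B/\sqrt n)$. The loss of a truncated output is $2$-Lipschitz in the output. By symmetrization and contraction, the expected largest gap between population and training loss over their truncations is $O(B/\sqrt n)$.

Truncation does not increase the training loss. Apply Theorem 1(c) with a fixed $g$ and take expectations. The failure event contributes at most $2/T\le\eta^{1/5}$. This proves the inequality.

For smoothed ReLUs, the networks form a linear space containing $\sigma(w\cdot x+b)$ whenever $\|w\|^2+b^2<1$. Differentiate in $w$ at $w=0$. The uniform closure of this space then contains $\sigma^{(j)}(b)$ times each monomial of degree $j$. As $\sigma$ is analytic and not a polynomial, each $\sigma^{(j)}$ is nonzero somewhere in $(-1,1)$. The closure therefore contains all polynomials, and the networks are dense in $L^2$ of the input distribution. Thus $\inf_g\mathcal R(g)$ is the Bayes risk, which proves the last claim. ∎
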